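\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\fin}{\hfill$\Box$\medskip}
\begin{document}
\setlength{\baselineskip}{15pt}

\begin{center}
{\large\bf A complete system of unimodal distributions of every order:\\
unique fitting by quantiles, L-moments and moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Running Title:} A complete system of unimodal distributions.

\begin{center}{\bf Summary}\end{center}

A family of distributions intended for general data modeling should reproduce the statistics given to it, should do so in only one way, and should not create modes that the data do not call for. The classical families are tied to a small number of parameters, and even then they miss some of these requirements. We show that all three can be met, for any number $n\ge2$ of parameters, if the density is written as a function of the cumulative, as in the S-distribution. We construct an explicit $n$-parameter family of unimodal distributions, analytic inside their support, with the following property. Given any strictly unimodal distribution, exactly one member shares its quantiles at any $n$ chosen levels, exactly one shares its first $n$ L-moments, and exactly one shares its first $n$ moments, whenever these are finite. The same family serves for all these methods, the mode need not be known, and the fitted parameters are analytic functions of the statistics. The family can be built around the logistic, the normal, or an S-distribution with positive exponents for which the chosen statistics are finite. We obtain a family with the same property for strictly log-concave distributions. We also prove that the equation $\mathrm{d}F/\mathrm{d}X=\alpha_1F+\dots+\alpha_nF^n$, whose quantile function is elementary, solves every nondegenerate problem of $n$ moments exactly once. Finally, we show that the unimodal fit to $n$ equally spaced quantile levels has a worst-case error in the cumulative within a factor two of the best possible for any continuous summary by $n$ numbers.

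\section{Introduction}

Choosing a distribution for a data set is much easier if a single family can represent every shape that may be met. One then computes $n$ statistics and solves for $n$ parameters. For this to be reliable, the equations must have a solution, the solution must be unique, and it must vary smoothly with the statistics. If these are compatible with a unimodal population, the fitted curve should also be unimodal.

The available families fall short of this. The systems of {\sc Pearson} (1895) and {\sc Johnson} (1949) match four moments, but they do not respect unimodality. For instance, an equal mixture of an atom at $0$ and the uniform distribution on $(0,1)$ is unimodal. Its Pearson curve is a beta density whose shape parameters add up to $4/5$, so it is U-shaped, and the same happens for all nearby moments. For the generalized lambda distribution the fitting equations may have several solutions or none ({\sc Karvanen} and {\sc Nuutinen}, 2008).

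Families with arbitrarily many parameters have similar difficulties. Maximum entropy densities may be multimodal, and may fail to exist ({\sc Novi Inverardi} and {\sc Tagliani}, 2021). The moment parametrization of {\sc Wu} and {\sc Lindquist} (2022) places no restriction on the number of modes. The metalog ({\sc Keelin}, 2016) and the recent {\sc QFlex} (2026) system accept any number of quantiles, but they define a unimodal distribution, or a distribution at all, only under conditions on the fitted coefficients. The theory of the moment problem does respect shape. Its canonical solutions, however, are step densities with a possible atom in the unimodal case ({\sc Johnson} and {\sc Rogers}, 1951; {\sc Devroye}, 1986), and piecewise exponential densities in the log-concave case ({\sc Eskenazis} et al., 2018).

A different starting point is the S-distribution of {\sc Voit} (1992),
\begin{equation}\label{sd}
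\frac{\mathrm{d}F}{\mathrm{d}X}=\alpha(F^g-F^h),\qquad \alpha>0,\quad h>g,
\end{equation}
in which the density $f$ is a function $\varphi(F)$ of the cumulative. In general $\varphi$ is called the density-quantile function ({\sc Parzen}, 1979). {\sc Hern\'andez-Bermejo} and {\sc Sorribas} (2001) integrated (\ref{sd}), used the solution to design distributions with prescribed quantiles, and put forward the aim of a single mathematical form for all unimodal shapes.

Equation (\ref{sd}) does not itself reach that aim. Let $x_1,\dots,x_4$ be its quantiles at the levels $1/16$, $1/8$, $1/4$, $1/2$. The series solution of these authors gives $x_{i+1}-x_i=\sum_k c_k2^{i(1-g+k(h-g))}$ with $c_k>0$. By the Cauchy--Schwarz inequality, $(x_3-x_2)^2\le(x_2-x_1)(x_4-x_3)$. The values $0,5,10,14$ violate this, although they are quantiles of a strictly unimodal distribution (Proposition \ref{range} below).

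Here we show that the aim is reached by the equation
\begin{equation}\label{main}
\frac1f\frac{\mathrm{d}f}{\mathrm{d}X}=(m-F)\,\omega(F)\,e^{p(F)} .
\end{equation}
The weight $\omega$ is fixed and may be taken equal to $1$, $p$ is an arbitrary polynomial of degree at most $n-2$, and $m$ is determined by $p$. Together with the median this makes $n$ parameters. Theorem \ref{T1} says that this family attains every vector of $n$ quantiles, L-moments or moments that the whole class of strictly unimodal distributions attains, and attains it once. We know of no earlier family with this property for general $n$, or for $n=4$. Theorem \ref{T2} is the log-concave counterpart. Theorem \ref{T3} drops the shape restriction and gives a solution of the moment problem with an elementary quantile function.

Some of the ingredients are familiar. Writing a derivative as an exponential in order to fix its sign is a standard device ({\sc Ramsay}, 1998). Counting crossings is the basic tool of the theory of Chebyshev systems ({\sc Karlin} and {\sc Studden}, 1966) and of their nonlinear analogues ({\sc Tornheim}, 1950). The distributions of Theorem \ref{T3} were introduced by {\sc Hosking} (2007) as maximum entropy distributions for given L-moments; what is new is that they solve the ordinary moment problem. The main difficulty is the unknown mode, which makes the unimodal class nonconvex. It is overcome by the estimate of Lemma \ref{key}.

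\section{Solution of the fitting problem}

We write $X(u)$, $0<u<1$, for the quantile function, and $X(0)$, $X(1)$ for its limits. The polynomials of degree at most $d$ form the space $\Pi_d$, and $\|\cdot\|$ is the maximum norm on $[0,1]$. Throughout, $n\ge2$ and $r=\lfloor n/2\rfloor$. We consider three vectors of statistics $T=(T_1,\dots,T_n)$:
\begin{description}
\item[(Q)] quantiles, $T_j=X(u_j)$, at fixed levels $0\le u_1<\dots<u_n\le1$;
\item[(L)] $T_j=\int_0^1u^{j-1}X(u)\dd u$, which are related to the first $n$ L-moments by an invertible linear map ({\sc Hosking}, 1990);
\item[(M)] moments, $T_j=\int_0^1X(u)^j\dd u$.
\end{description}
In (L) and (M), ``finite'' means absolutely convergent.

A distribution is {\em unimodal} with mode $c$ if $F$ is convex to the left of $c$ and concave to the right. It is {\em strictly unimodal} if it has a density, its support is an interval, and on that interval the density is strictly increasing to the left of some $c$ and strictly decreasing to the right. The density may be discontinuous or unbounded, and $c$ may be an endpoint.

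\subsection{The unimodal case}

A {\em weight} is a positive, real-analytic, integrable function $\omega$ on $(0,1)$ that is regularly varying at both ends. By this we mean that, for each $c>0$, the ratios $\omega(cu)/\omega(u)$ and $\omega(1-cu)/\omega(1-u)$ have finite positive limits as $u\to0$. Fix a weight. For $w\in C[0,1]$ put $\rho=\omega e^w$ and
\begin{equation}\label{def}
m(w)=\frac{\int_0^1u\rho(u)\dd u}{\int_0^1\rho(u)\dd u},\qquad
\varphi_w(u)=\int_0^u(m(w)-v)\rho(v)\dd v .
\end{equation}
Then $\varphi_w$ vanishes at $0$ and $1$, increases strictly up to $m(w)$, and decreases strictly afterwards. Hence
\begin{equation}\label{quant}
X(u)=X_0+\int_{1/2}^u\frac{\mathrm{d}v}{\varphi_w(v)}
\end{equation}
is the quantile function of a strictly unimodal distribution, which we denote by $U[X_0,w]$. It satisfies $\mathrm{d}F/\mathrm{d}X=\varphi_w(F)$. The family (\ref{main}) is
\[
\mathcal U_n=\{U[X_0,p]:\ X_0\in\R,\ p\in\Pi_{n-2}\}.
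\]
It is closed under changes of location and scale, the scale being set by the constant term of $p$.

We call $U[0,0]$ the {\em base distribution}. It is logistic for $\omega=1$. It is normal for $\omega(u)=z(u)/(u-1/2)$, where $z$ is the standard normal quantile function. It is an S-distribution with $0<g<h$ for $\omega(u)=\alpha(gu^{g-1}-hu^{h-1})/(m_0-u)$, where $m_0=(g/h)^{1/(h-g)}$.

\begin{theorem}\label{T1}
Let $T$ be any of {\rm(Q)}, {\rm(L)}, {\rm(M)}, and suppose that it is finite at the base distribution. Let $D\subset\R^n$ be the set of the finite values that $T$ takes on strictly unimodal distributions. Then $D$ is open, and $(X_0,p)\mapsto T(U[X_0,p])$ is a real-analytic diffeomorphism of $\R\times\Pi_{n-2}$ onto $D$.
\end{theorem}

We first prove uniqueness, then existence for smooth targets, and then existence in general.

\subsubsection{Admissible statistics}

Write $T(X_0,w)$ for $T(U[X_0,w])$. We call a map $T:\R\times C[0,1]\to\R^n$ {\em admissible} if:

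\noindent{\bf i)} it is continuous, and $T_1(X_0,w)=X_0+T_1(0,w)$;

\noindent{\bf ii)} whenever two distributions have the same value of $T$, their quantile functions are finite and equal at $n$ distinct points of $[0,1]$.

\begin{lemma}\label{adm}
The statistics of Theorem \ref{T1} are admissible, and they are real-analytic on $\R\times\Pi_{n-2}$.
\end{lemma}

\pf Substituting the value of $m(w)$ in (\ref{def}) and cancelling an antisymmetric part, we find
\begin{equation}\label{double}
\varphi_w(u)=\frac{1}{\int_0^1\rho}\int_0^u\!\!\int_u^1(t-v)\rho(t)\rho(v)\dd t\dd v .
\end{equation}
The integrand is positive, so
\begin{equation}\label{compare}
|\ln(\varphi_w/\varphi_{\tilde w})|\le3\|w-\tilde w\|\quad\mbox{on }(0,1).
\end{equation}
Thus $|X(u)-X_0|$ is at most $e^{3\|w\|}$ times the absolute value of the base quantile, and i) follows by dominated convergence. For complex $p$ near a real polynomial, (\ref{double}) shows that $1/\varphi_p(u)$ is holomorphic in $p$ and bounded by a constant multiple of $1/\varphi_0(u)$. This gives analyticity.

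Property ii) is trivial for (Q). For (L), the difference of the quantile functions is orthogonal to $\Pi_{n-1}$, so it has at least $n$ zeros. For (M), integration by parts shows that the difference of the cumulatives is orthogonal to $\Pi_{n-1}$ on $\R$. It therefore vanishes identically or changes sign at least $n$ times. Each change of sign gives a common quantile, and the corresponding levels are distinct and lie in $(0,1)$. \fin

The proof of ii) applies to any two distributions with continuous, strictly increasing quantile functions. We shall use this in Sections 2.2 and 2.3.

\subsubsection{The crossing estimate}

The next bound depends neither on where the two distributions cross nor on where their modes are.

\begin{lemma}\label{key}
Let $p\in\Pi_{n-2}$ and $w\in C^{n-1}[0,1]$. If the quantile functions of $U[\tilde X_0,p]$ and $U[X_0,w]$ are finite and equal at $n$ distinct points of $[0,1]$, then
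\begin{equation}\label{bound}
\|p-w\|\le(n+2)M,\qquad M=\frac{\|w^{(n-1)}\|}{(n-1)!}.
\end{equation}
\end{lemma}

\pf By (\ref{quant}) and Rolle's theorem, $\varphi_p=\varphi_w$ at $n-1$ points of $(0,1)$. The two functions also agree at $0$ and $1$. A second application of Rolle's theorem gives distinct points $t_1,\dots,t_n\in(0,1)$ with
\begin{equation}\label{nodes}
(a-t_i)e^{p(t_i)}=(b-t_i)e^{w(t_i)},\qquad a=m(p),\quad b=m(w).
\end{equation}
Recall that every divided difference of $w$ on $n$ points is bounded by $M$.

If $a=b$, then $p$ interpolates $w$ at $n-1$ of these points, and so $\|p-w\|\le M$.

If $a\ne b$, then (\ref{nodes}) shows that no $t_i$ lies in the closed interval between $a$ and $b$. Hence $W(s)=\prod_i(s-t_i)$ has constant sign on that interval, and
\[
p(t_i)=w(t_i)+\int_a^b\frac{\mathrm{d}s}{s-t_i}.
\]
Let $I$ denote interpolation from $\Pi_{n-1}$ at $t_1,\dots,t_n$. The interpolant of $u\mapsto1/(s-u)$ is $(W(s)-W(u))/((s-u)W(s))$. Since $Ip=p$, we obtain
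\begin{equation}\label{ident}
p(u)=Iw(u)+\int_a^b\frac{W(s)-W(u)}{s-u}\,\frac{\mathrm{d}s}{W(s)} .
\end{equation}
The coefficient of $u^{n-1}$ in $p$ is zero. Therefore $\int_a^b\mathrm{d}s/W(s)=-w[t_1,\dots,t_n]$, which is at most $M$ in absolute value. As $W$ has constant sign between $a$ and $b$, and $\|W'\|\le n$, the integral in (\ref{ident}) is bounded by $nM$. Finally,
\[
w(u)-Iw(u)=\big(w[t_1,\dots,t_{n-1},u]-w[t_1,\dots,t_n]\big)\prod_{i<n}(u-t_i)
\]
is bounded by $2M$. \fin

\subsubsection{Uniqueness, and existence for smooth targets}

\begin{proposition}\label{smooth}
Let $T$ be any admissible map. Then $T$ is a homeomorphism of $\R\times\Pi_{n-2}$ onto an open set $T(\mathcal U_n)\subset\R^n$. This set contains $T(X_0,w)$ for all $X_0\in\R$ and $w\in C^{n-1}[0,1]$.
\end{proposition}

\pf For $w\in\Pi_{n-2}$ we have $M=0$. So, by ii) and Lemma \ref{key}, two members of $\mathcal U_n$ with the same statistics have the same polynomial. By i) they also have the same median. The first assertion now follows from invariance of domain.

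Let $A$ be the set of $s\in[0,1]$ with $T(X_0,sw)\in T(\mathcal U_n)$. It contains $0$ and is open in $[0,1]$. For $s\in A$ let $(x_s,p_s)$ be the fitted parameters. Lemma \ref{key} gives $\|p_s\|\le\|w\|+(n+2)M$, and then $x_s=T_1(X_0,sw)-T_1(0,p_s)$ is bounded as well. The fitted parameters stay in a compact set, so $A$ is closed. Hence $1\in A$. \fin

For (Q), (L) and (M) the Jacobian of $T$ is nonsingular. Indeed, suppose that the derivative of $T$ vanishes in a direction $(\delta X_0,\delta p)$, and denote derivatives in this direction by $\delta$. Then $\delta X$ has $n$ zeros in $[0,1]$. This is clear for (Q). For (L), $\delta X$ is orthogonal to $\Pi_{n-1}$. For (M), it is orthogonal to $1,X,\dots,X^{n-1}$, and $X$ is strictly increasing. Applying Rolle's theorem twice, as before, we find $n$ zeros of
\[
\delta\varphi'(u)=\big(\delta m+(m-u)\,\delta p(u)\big)\,\omega(u)e^{p(u)} .
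\]
The first factor belongs to $\Pi_{n-1}$, so it vanishes identically. Setting $u=m$ gives $\delta m=0$. It follows that $\delta p=0$, and then $\delta X_0=0$.

Since $T(\mathcal U_n)\subset D$, Theorem \ref{T1} will be proved once we show that $D\subset T(\mathcal U_n)$. Approximating a target by smooth ones would only place it in the closure of $T(\mathcal U_n)$. We therefore approximate a whole simplex around it. Let $\Delta$ be the set of probability vectors $\lambda=(\lambda_0,\dots,\lambda_n)$.

\begin{lemma}\label{simplex}
Let $\lambda\mapsto(x_\lambda,w_\lambda)$ be continuous from $\Delta$ to $\R\times C[0,1]$. Suppose that $\lambda\mapsto T(x_\lambda,w_\lambda)$ is an affine bijection onto a simplex $\Sigma\subset\R^n$. Then the interior of $\Sigma$ lies in $T(\mathcal U_n)$.
\end{lemma}

\pf Let $\lambda(z)$ be the inverse map, and let $B_N$ be the Bernstein operator of degree $N$. By compactness, $\Theta_N(z)=T(x_{\lambda(z)},B_Nw_{\lambda(z)})$ tends to $z$ uniformly on $\Sigma$. Take a closed ball in $\Sigma$ with centre $\tau$. For large $N$, the continuous map $z\mapsto\tau+z-\Theta_N(z)$ sends this ball into itself. At a fixed point we have $\Theta_N(z)=\tau$. Since $B_Nw_{\lambda(z)}$ is a polynomial, Proposition \ref{smooth} applies. \fin

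\subsubsection{Case I: quantiles and L-moments}

These statistics are linear in the quantile function. By Fubini's theorem they have the form
\[
T=X(1/2)\,{\bf e}+\int_0^1\psi(u)X'(u)\dd u ,
\]
with a vector ${\bf e}\in\R^n$ and a bounded function $\psi:(0,1)\to\R^n$. The integral converges absolutely when $T$ is finite.

Let $G$ be strictly unimodal with $\tau=T(G)$ finite, and let $q$ be the derivative of its quantile function. For some $m\in[0,1]$, $q$ is strictly decreasing on $(0,m)$ and strictly increasing on $(m,1)$. Consider the functions $b\ge0$ in $C^1[0,1]$ that are nonincreasing on $[0,m]$, nondecreasing on $[m,1]$, zero near $m$, and constant near $0$ and near $1$. Let $K$ be the convex cone of the vectors $x{\bf e}+\int\psi b$, with $x\in\R$ and $b$ of this kind.

We claim that $\tau$ is interior to $K$. Otherwise there is a vector $\ell\ne0$ with $\ell\cdot\tau\le0\le\ell\cdot k$ for all $k\in K$. Then $\ell\cdot{\bf e}=0$. Letting $b$ tend to an indicator function, we get
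\[
\Psi_-(t)=\int_0^t\ell\cdot\psi\ge0\quad(t\le m),\qquad
\Psi_+(t)=\int_t^1\ell\cdot\psi\ge0\quad(t\ge m).
\]
Almost everywhere, $q(u)=\nu_-((u,m])$ for $u<m$ and $q(u)=\nu_+([m,u))$ for $u>m$, with positive measures $\nu_-$ on $(0,m]$ and $\nu_+$ on $[m,1)$. They have full support because the monotonicity of $q$ is strict. Now
\[
0\ge\ell\cdot\tau=\int\Psi_-\dd\nu_-+\int\Psi_+\dd\nu_+ ,
\]
so the continuous functions $\Psi_\pm$ vanish, and $\ell\cdot\psi=0$ almost everywhere. Then $\ell\cdot T$ is identically zero, which is impossible because $T(\mathcal U_n)$ is open. This proves the claim.

Choose points $x_j{\bf e}+\int\psi b_j$ of $K$, $j=0,\dots,n$, that span a simplex with $\tau$ in its interior. Put $x_\lambda=\sum\lambda_jx_j$ and $b_\lambda=\sum\lambda_jb_j$. All the $b_j$ vanish on a relatively open interval containing $m$, and we take a point $m'\in(0,1)$ in that interval. For the linear function $w(u)=\theta u$, the number $m(w)$ moves continuously from $0$ to $1$ as $\theta$ runs over $\R$. Choose $\theta$ with $m(w)=m'$, and put $\chi=\varphi_w$.

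For $\varepsilon>0$ define $\varphi_\lambda$ by $1/\varphi_\lambda=b_\lambda+\varepsilon/\chi$. Then $\varphi_\lambda$ vanishes at $0$ and $1$, and
\[
\varphi_\lambda'=\chi'\cdot\frac{\varepsilon-\chi^2b_\lambda'/\chi'}{(\varepsilon+b_\lambda\chi)^2}.
\]
We have $b'_\lambda/\chi'\le0$, and $b'_\lambda$ vanishes near $0$, $m'$ and $1$. So the fraction is positive and continuous on $\Delta\times[0,1]$. Thus $\varphi_\lambda'=(m'-u)\omega e^{w_\lambda}$, with $w_\lambda\in C[0,1]$ depending continuously on $\lambda$. As $\int_0^1\varphi'_\lambda=0$, we have $m(w_\lambda)=m'$ and $\varphi_\lambda=\varphi_{w_\lambda}$.

The map $\lambda\mapsto T(x_\lambda,w_\lambda)$ is affine. Its image is our simplex translated by $\varepsilon\int\psi/\chi$, and for small $\varepsilon$ it still has $\tau$ in its interior. Lemma \ref{simplex} gives $\tau\in T(\mathcal U_n)$.

\subsubsection{Case II: moments}

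These statistics are linear in the density. For $\tau\in\R^n$, let $E_\tau$ be the linear functional on $\Pi_n$ with $E_\tau x^j=\tau_j$, where $\tau_0=1$. Consider the condition that, for some $c\in\R$,
\begin{equation}\label{pencil}
E_\tau\big[((x-c)R)'\big]>0\quad\mbox{for all nonzero }R\in\Pi_n\mbox{ with }R\ge0\mbox{ on }\R .
\end{equation}
By Khinchine's theorem ({\sc Feller}, 1971, Section V.9), a unimodal variable with mode $c$ is distributed as $c+V(Y-c)$, where $V$ is uniform on $(0,1)$ and independent of $Y$. If $\tau$ is its moment vector, then
\begin{equation}\label{khin}
E_\tau\big[((x-c)R)'\big]=\mathrm E\,R(Y).
\end{equation}
In the strictly unimodal case $Y$ has infinite support, so (\ref{pencil}) holds. We now show that (\ref{pencil}) implies $\tau\in T(\mathcal U_n)$.

Consider the $C^\infty$ densities $h$ of compact support that are nondecreasing to the left of $c$ and nonincreasing to the right. Their moment vectors form a convex set $K$. If $\tau$ were not interior to $K$, there would be a nonconstant $P\in\Pi_n$ with $E_\tau P\le0\le\int Ph$ for all such $h$. Letting $h$ tend to the uniform density between $c$ and $y$, we see that $R(y)=(y-c)^{-1}\int_c^yP$ is nonnegative. Since $P=((x-c)R)'$, this contradicts (\ref{pencil}).

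We can therefore choose such densities $h_0,\dots,h_n$ whose moment vectors span a simplex with $\tau$ in its interior. Let $f_*$ be the base density, translated so that its mode is $c$, and dilated so that the interior of its support contains the supports of the $h_j$. Its density-quantile function $\varphi_*$ is a constant multiple of $\varphi_0$. Put
\[
f_\lambda=(1-\varepsilon)\sum_j\lambda_jh_j+\varepsilon f_* .
\]
For small $\varepsilon>0$, the moment vectors of the $f_\lambda$ still form a simplex with $\tau$ in its interior.

Let $F_\lambda$, $X_\lambda$ and $\varphi_\lambda$ be the cumulative, quantile and density-quantile functions of $f_\lambda$. Inside the support, $f_\lambda'$ is positive to the left of $c$ and negative to the right, and $f_\lambda''(c)\le\varepsilon f_*''(c)<0$. Hence $\varphi_\lambda'(u)=(f_\lambda'/f_\lambda)(X_\lambda(u))$ is smooth on $\Delta\times(0,1)$, and its only zero is a simple one at $m_\lambda=F_\lambda(c)$. It follows that
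\[
w_\lambda(u)=\ln\frac{\varphi_\lambda'(u)}{(m_\lambda-u)\omega(u)}
\]
is continuous on $\Delta\times(0,1)$.

In the tails, $f_\lambda=\varepsilon f_*$. So for small $u$, uniformly in $\lambda$,
\[
\varphi_\lambda(u)=\varepsilon\varphi_*(u/\varepsilon),\qquad
\varphi_\lambda(1-u)=\varepsilon\varphi_*(1-u/\varepsilon).
\]
By the regular variation of $\omega$, which is needed only here, $w_\lambda$ extends continuously to $\Delta\times[0,1]$. As in Case I, $\varphi_\lambda=\varphi_{w_\lambda}$. Lemma \ref{simplex}, with $x_\lambda=X_\lambda(1/2)$, gives $\tau\in T(\mathcal U_n)$. Theorem \ref{T1} is proved. \fin

\subsubsection{Structure of the attainable region}

For quantiles and moments, membership of $D$ can be checked before fitting. The matrix below is the one used by {\sc Johnson} and {\sc Rogers} (1951) for a given mode.

\begin{proposition}\label{range}
{\rm(a)} For {\rm(Q)}, put $d_i=(\tau_{i+1}-\tau_i)/(u_{i+1}-u_i)$. Then $\tau\in D$ if and only if all the $d_i$ are positive and $d_i<\max(d_{i-1},d_{i+1})$ for $1<i<n-1$.

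{\rm(b)} For {\rm(M)}, $\tau\in D$ if and only if, for some $c\in\R$, the matrix
\[
H(c)=\big((i+j+1)\tau_{i+j}-c\,(i+j)\tau_{i+j-1}\big)_{i,j=0}^r
\]
is positive definite. Moreover, $D$ is the whole interior of the set of moment vectors of unimodal distributions.
\end{proposition}

\pf (a) For a member of $\mathcal U_n$, $d_i$ is the mean of $q=1/\varphi_p$ over $(u_i,u_{i+1})$. On an inner interval, $q$ is smaller than its value at one of the two endpoints, and beyond that endpoint it is larger than this value. This proves necessity.

Conversely, the condition gives an index $k$ with $d_1>\dots>d_k$ and $d_{k+1}<\dots<d_{n-1}$. On $(u_i,u_{i+1})$ let $q$ be linear with mean $d_i$ and with a small slope, negative for $i\le k$ and positive for $i>k$. Extend $q$ to a bounded positive function on $(0,1)$, strictly decreasing before $u_{k+1}$ and strictly increasing after it. A primitive of $q$ is the quantile function of a strictly unimodal distribution with the given quantiles.

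(b) Nonnegative polynomials in one variable are sums of squares, so positive definiteness of $H(c)$ is condition (\ref{pencil}). Case II showed that this condition characterizes $D$.

Suppose now that $\tau\notin D$. Separating the line $\{H(c)\}$ from the open cone of positive definite matrices gives a nonzero positive semidefinite matrix $Z$ with $\mathrm{tr}\,ZH(c)\le0$ for all $c$. The polynomial $R=\sum Z_{ij}x^{i+j}$ is nonnegative and nonzero, and it satisfies $E_\tau R'=0$ and $E_\tau(xR)'\le0$. The second relation shows that $R$ is not constant; let $2d$ be its degree. An arbitrarily small decrease of $\tau_{2d}$ keeps $E_\tau R'=0$ and makes $E_\tau(xR)'<0$. By (\ref{khin}), the new vector belongs to no unimodal distribution. Thus $\tau$ is not an interior point of the unimodal moment set. Since $D$ is open, the last assertion follows. \fin

\subsection{The log-concave case}

Since $\varphi'(u)=(\ln f)'(X(u))$, a density is log-concave exactly when $\varphi$ is concave. We therefore exponentiate one derivative higher. Let $\mathcal L_n$ consist of the distributions with median $X_0$ and
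\begin{equation}\label{lc}
\frac{\mathrm{d}F}{\mathrm{d}X}=\varphi(F),\qquad\varphi''=-e^{p},\quad\varphi(0)=\varphi(1)=0,\quad p\in\Pi_{n-2}.
\end{equation}
We call a density {\em strictly log-concave} if its support is an interval on which its logarithm is strictly concave.

\begin{theorem}\label{T2}
Let $T$ be {\rm(L)}, {\rm(M)}, or {\rm(Q)} with levels in $(0,1)$. Then $T$ maps the parameters $(X_0,p)$ of $\mathcal L_n$ by a real-analytic diffeomorphism onto the set of its values on all strictly log-concave densities.
\end{theorem}

\pf Put $k(u,t)=\min\{u/t,(1-u)/(1-t)\}$. For $0<u<1$ this is continuous in $t\in[0,1]$, and $u(1-u)\le k\le1$. Every positive concave function on $(0,1)$ has the form
\[
\varphi(u)=\int_{[0,1]}k(u,t)\dd\nu(t).
\]
Here the finite measure $\nu$ equals $-t(1-t)\dd\varphi'(t)$ on $(0,1)$ and has atoms $\varphi(0^+)$ and $\varphi(1^-)$ at the ends. Write $T(X_0,\nu)$ for the statistics of the corresponding distribution. By the lower bound on $k$ and dominated convergence, $T$ is continuous for weak convergence of nonzero measures $\nu$.

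The equation $\varphi''=-e^w$ corresponds to $\nu_w=t(1-t)e^{w(t)}\dd t$. Suppose that $T(\tilde X_0,\nu_p)=T(X_0,\nu_w)$ with $p\in\Pi_{n-2}$ and $w\in C^{n-1}[0,1]$. The two functions $\varphi$ agree at $n+1$ points, counting $0$ and $1$. So $p=w$ at $n-1$ points, and $\|p-w\|\le M$. With this bound in place of Lemma \ref{key}, the proof of Proposition \ref{smooth} shows that $T$ is injective on $\mathcal L_n$, and that its image contains $T(X_0,\nu_w)$ for every polynomial $w$. Analyticity follows as in Lemma \ref{adm}. In a null direction of the Jacobian, $\delta\varphi''=-e^p\delta p$ has $n-1$ zeros, so the Jacobian is nonsingular.

Now let $(X_0,\nu)$ describe a strictly log-concave density, so that $\nu$ has full support. We claim that $\Theta(x,p)=T(x,e^p\nu)$ is injective on $\R\times\Pi_{n-2}$. If not, there are polynomials $p\ne\tilde p$ whose functions $\varphi$ agree at $n-1$ points $v_i\in(0,1)$. Put $\sigma=e^p-e^{\tilde p}$. Then $\int h\sigma\dd\nu=0$ for all $h$ in the span of the $k(v_i,\cdot)$. Multiplied by $t(1-t)$, this span becomes the space of polygonal functions with vertices at the $v_i$ that vanish at $0$ and $1$. So it has dimension $n-1$, and its elements change sign at most $n-2$ times.

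We use the following property of weak Chebyshev spaces ({\sc Jones} and {\sc Karlovitz}, 1970). Suppose that no element of a $d$-dimensional subspace of $C[0,1]$ changes sign more than $d-1$ times. Then, given at most $d-1$ interior points, some nonzero element is alternately nonnegative and nonpositive on the intervals that they determine. As $\sigma$ has at most $n-2$ zeros, there is a nonzero $h$ in our span with $h\sigma\ge0$. Then $\int h\sigma\dd\nu>0$, a contradiction. This proves the claim.

Being continuous and injective, $\Theta$ has Brouwer degree $\pm1$ at the value $T(X_0,\nu)$ on a ball centred at $(X_0,0)$. Choose polynomials $w_j$ with $\nu_{w_j}\to\nu$ weakly. The maps $(x,p)\mapsto T(x,\nu_{w_j+p})$ converge to $\Theta$ uniformly on the closed ball. For large $j$ they have the same degree, and so they take the value $T(X_0,\nu)$. Since $w_j+p$ is a polynomial, this value is attained on $\mathcal L_n$. \fin

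\subsection{The unrestricted case}

If no shape is imposed and we fit moments, it is enough to add integer powers to (\ref{sd}). Let $\mathcal P_n$ consist of the distributions with median $X_0$ and
\begin{equation}\label{poly}
\frac{\mathrm{d}F}{\mathrm{d}X}=\sum_{j=1}^n\alpha_jF^j=F(1-F)P(F),\qquad P\in\Pi_{n-2},\quad P>0\mbox{ on }[0,1].
\end{equation}
Let $\mathcal H$ be the open convex set of the $\tau\in\R^n$ for which $(\tau_{i+j})_{i,j=0}^r$ is positive definite. These are the nondegenerate moment vectors: a distribution with $n$ finite moments has its moment vector in $\mathcal H$ exactly when its support has more than $r$ points.

\begin{theorem}\label{T3}
The first $n$ moments map the parameters $(X_0,P)$ of $\mathcal P_n$ by a real-analytic diffeomorphism onto $\mathcal H$.
\end{theorem}

\pf The quantile functions grow logarithmically at the ends, locally uniformly in the parameters, even complex ones. So the moments are finite and analytic, and they lie in $\mathcal H$. If two members have the same moments, their quantile functions agree at $n$ points. Their polynomials then agree at $n-1$ points, and the members coincide. In the same way, $\delta P$ has $n-1$ zeros in any null direction of the Jacobian, which is therefore nonsingular. The image is thus open, and it remains to show that it is closed in $\mathcal H$.

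Let $X_l$ be quantile functions of members whose moments tend to $\tau\in\mathcal H$. They are monotone and bounded in $L^2$, so
\begin{equation}\label{cheb}
|X_l(u)|\le C\,[u(1-u)]^{-1/2}.
\end{equation}
Write $X_l'=\varepsilon_l/(u(1-u)P_l)$ with $\|P_l\|=1$ and $\varepsilon_l>0$. By (\ref{cheb}), the numbers $\varepsilon_l$ and $X_l(1/2)$ are bounded. Along a subsequence, $X_l(1/2)$ converges, $\varepsilon_l\to\varepsilon$, and $P_l\to P$, where $P\ge0$ on $[0,1]$ and $\|P\|=1$.

Suppose that $\varepsilon>0$. By Fatou's lemma and (\ref{cheb}),
\[
\int_u^{1-u}\frac{\mathrm{d}v}{v(1-v)P(v)}=O(u^{-1/2})\qquad(u\to0).
\]
An interior zero of $P$ would make this integral infinite, and a zero at an endpoint would make it at least of order $1/u$. So $P>0$ on $[0,1]$, and $\tau$ is attained by the limiting member.

Suppose that $\varepsilon=0$, and let $P$ have $j$ distinct zeros in $(0,1)$. On the $j+1$ complementary intervals, $X_l'\to0$ locally uniformly. Along a further subsequence, $X_l$ converges almost everywhere to a function $X_\infty$ with at most $j+1$ values. The moments of order $2r$ are bounded, so those of lower order pass to the limit. The matrix $(\tau_{i+k})_{i,k=0}^{r-1}$ is positive definite, and therefore $j+1\ge r$.

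Interior zeros of $P$ have even multiplicity, and $\deg P\le n-2$. It follows that $j=r-1$. It also follows that $P$ vanishes at neither endpoint if $n=2r$, and at no more than one if $n=2r+1$. On a half of $(0,1)$ whose outer endpoint is not a zero of $P$, the $|X_l|$ are bounded by a fixed multiple of $|\ln(u(1-u))|$.

If $n=2r$, dominated convergence now gives $\int X_\infty^{2r}=\tau_{2r}$. If $n=2r+1$, either the positive parts or the negative parts of the $X_l$ are bounded in $L^n$. Since the odd moment $\int X_l^n$ is bounded, both are, and again $\int X_\infty^{2r}=\tau_{2r}$. Thus a variable with at most $r$ values has a positive definite moment matrix of size $r+1$. This is impossible, so the case $\varepsilon=0$ does not occur. \fin

\section{Applications}

\subsection{Design of distributions and computation of the fit}

By Proposition \ref{range}(a), a set of $n$ quantile constraints can be met in $\mathcal U_n$ exactly when the histogram that they define has each inner bar higher than one of its neighbours. Take as base an S-distribution with $0<g<1$, which has a finite left endpoint. We may then use $u_1=0$. This imposes $P(X\le X_c)=0$ together with any number of further quantiles, and so extends the designs of {\sc Hern\'andez-Bermejo} and {\sc Sorribas} (2001) to all strictly unimodal data.

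The fit can be followed along a path with no singularities and no branching. Let $\theta=(X_0,p)$, and let $J(\theta)$ be the Jacobian of $T$. If $\tau(s)$, $0\le s\le1$, is a smooth path in $D$ starting at $T(\theta_0)$, Theorem \ref{T1} shows that
\[
\frac{\mathrm{d}\theta}{\mathrm{d}s}=J(\theta)^{-1}\frac{\mathrm{d}\tau}{\mathrm{d}s},\qquad\theta(0)=\theta_0,
\]
has a solution on all of $[0,1]$, which ends at the fit of $\tau(1)$. For moments, choose $c$ with $H(c)$ positive definite and start from the base distribution with its mode moved to $c$. Condition (\ref{pencil}) then holds along the straight segment to the target.

\subsection{Random samples with prescribed moments}

The quantile function of (\ref{poly}) is the integral of a rational function. If the complex zeros $z_k$ of $P$ are simple, it is
\begin{equation}\label{closed}
X(u)=\mbox{constant}+\frac{\ln u}{P(0)}-\frac{\ln(1-u)}{P(1)}+\sum_k\frac{\ln(1-u/z_k)}{z_k(1-z_k)P'(z_k)} .
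\end{equation}
Multiple zeros add rational terms. By Theorem \ref{T3}, any nondegenerate list of $n$ moments can therefore be simulated exactly, once the parameters are found, by evaluating one elementary function at one uniform variate. The simulated variable has a positive analytic density. This applies in particular to the moments of any sample with more than $n/2$ distinct values.

\subsection{Data representation}

Suppose that the population $G$ is strictly unimodal, and that the sample version of $T$ is asymptotically normal about $T(G)$ at the usual root-$N$ rate. Since $D$ is open and the inverse of $T$ is analytic, the fit exists with probability tending to one, and its parameters are asymptotically normal about those fitted to $G$. The population need not belong to $\mathcal U_n$. For the same reason, statistics that vary smoothly within $D$ as functions of a covariate, such as age, give smooth trends in the parameters.

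We finally consider how well the fit represents $G$ as $n$ grows.

\begin{theorem}\label{T4}
Let $G$ be strictly unimodal, and let $F_n\in\mathcal U_n$ be its fit.

{\rm(a)} For quantiles at the levels $i/(n+1)$, we have $\sup_x|F_n(x)-G(x)|\le1/(n+1)$. Conversely, consider any summary by $n$ numbers that is continuous in the component means on equal-weight mixtures of $n+1$ exponential distributions. Every reconstruction of the cumulative from this summary has worst-case uniform error at least $1/(2n+2)$ over strictly unimodal distributions.

{\rm(b)} The density of $F_n$ converges in $L^1$ to that of $G$ in each of the following cases: for these quantiles; for L-moments, if $G$ and the base have finite means; and for moments, if both have all moments finite and $G$ is determined by its moments.

{\rm(c)} If $G=U[X_0,w]$ with $w\in C^{n-1}[0,1]$, then for every admissible $T$ the fitted polynomial satisfies
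\[
\sup_{0<u<1}\left|\ln\frac{\varphi_p(u)}{\varphi_w(u)}\right|\le\frac{3(n+2)}{(n-1)!}\,\|w^{(n-1)}\| .
\]
\end{theorem}

\pf (a) The upper bound holds because both cumulatives are monotone and agree at the $n$ quantiles. For the lower bound we use the antipodal argument of {\sc DeVore} et al. (1989). For $z$ on the boundary of $[-1,1]^{n+1}$, let $G_z$ be the equal-weight mixture of exponential distributions with means $\Lambda^{2i+z_i}$, $i=0,\dots,n$. It is strictly unimodal. By the Borsuk--Ulam theorem, some pair $G_z$, $G_{-z}$ has the same summary. Take $i$ with $|z_i|=1$. As $\Lambda\to\infty$, the difference $|G_z(\Lambda^{2i})-G_{-z}(\Lambda^{2i})|$ tends to $1/(n+1)$, uniformly in $z$. The common reconstruction misses one of the two by at least half of this difference.

(b) We first check weak convergence. For quantiles it follows from (a), and for moments from the method of moments. For L-moments, integration by parts shows that the measures $\mathrm{d}\mu=u(1-u)\dd X(u)$ of $F_n$ and $G$ have the same moments of orders $0,\dots,n-2$. So they converge weakly on $[0,1]$ to the measure of $G$, which has no atoms. The identity
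\[
X(u)=\int_0^1X+\int_0^u\frac{\mathrm{d}\mu(v)}{1-v}-\int_u^1\frac{\mathrm{d}\mu(v)}{v}
\]
then gives convergence of the quantile functions.

Every subsequence has a further subsequence along which the modes converge in $[-\infty,\infty]$. On compact intervals on either side of the limit, the $F_n$ are eventually all convex or all concave. Their derivatives therefore converge almost everywhere to the density of $G$, and Scheff\'e's theorem gives convergence in $L^1$.

(c) Combine Proposition \ref{smooth} with (\ref{compare}) and (\ref{bound}). \fin

\section{Discussion}

One equation, (\ref{main}), reproduces any finite number of quantiles, L-moments or moments of any strictly unimodal distribution. It uses as many parameters as there are statistics, these parameters are unconstrained, and no two choices of them give the same statistics. In particular, no strictly unimodal distribution can be added to $\mathcal U_n$ without losing uniqueness of the quantile fit. By Proposition \ref{smooth}, uniqueness extends to every admissible vector of statistics, and so does existence for smooth targets.

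The reason for these results lies in the idea behind the S-distribution. When the density is a function of the cumulative, location drops out of the equation, and all distributions are described on the same compact interval. Equality of statistics forces $n$ crossings, and Rolle's theorem turns these into polynomial interpolation on that interval. Only bounded changes of $p$ are then needed to follow a smooth target, wherever the crossings happen to be.

The results have some limits. The quantiles of $\mathcal U_n$ and $\mathcal L_n$ generally require quadrature. The closed form (\ref{closed}) belongs to $\mathcal P_n$, whose members can be multimodal and for which we have treated only moments. By (\ref{compare}), the type of the tails in $\mathcal U_n$ is set by the base distribution and is not estimated. The parameters diverge as the statistics approach the boundary of $D$, and we have not studied the numerical conditioning there. Nor have we considered maximum likelihood. It would be of interest to know whether a family with the properties of Theorem \ref{T1} can also have an elementary quantile function.

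\bigskip
\noindent{\bf References}
\begin{description}
\item {\sc DeVore, R. A., Howard, R.} and {\sc Micchelli, C.}, 1989: Optimal nonlinear approximation. {\em Manuscripta Math.} {\bf 63}:469--478.
\item {\sc Devroye, L.}, 1986: {\em Non-Uniform Random Variate Generation.} Springer, New York.
\item {\sc Eskenazis, A., Nayar, P.} and {\sc Tkocz, T.}, 2018: Sharp comparison of moments and the log-concave moment problem. {\em Adv. Math.} {\bf 334}:389--416.
\item {\sc Feller, W.}, 1971: {\em An Introduction to Probability Theory and Its Applications,} Vol. II, Second Edition. Wiley, New York.
\item {\sc Hern\'andez-Bermejo, B.} and {\sc Sorribas, A.}, 2001: Analytical quantile solution for the S-distribution, random number generation and statistical data modeling. {\em Biom. J.} {\bf 43}:1007--1025.
\item {\sc Hosking, J. R. M.}, 1990: L-moments: analysis and estimation of distributions using linear combinations of order statistics. {\em J. R. Stat. Soc. B} {\bf 52}:105--124.
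\item {\sc Hosking, J. R. M.}, 2007: Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. {\em J. Statist. Plann. Inference} {\bf 137}:2870--2891.
\item {\sc Johnson, N. L.}, 1949: Systems of frequency curves generated by methods of translation. {\em Biometrika} {\bf 36}:149--176.
\item {\sc Johnson, N. L.} and {\sc Rogers, C. A.}, 1951: The moment problem for unimodal distributions. {\em Ann. Math. Statist.} {\bf 22}:433--439.
\item {\sc Jones, R. C.} and {\sc Karlovitz, L. A.}, 1970: Equioscillation under nonuniqueness in the approximation of continuous functions. {\em J. Approx. Theory} {\bf 3}:138--145.
\item {\sc Karlin, S.} and {\sc Studden, W. J.}, 1966: {\em Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.
\item {\sc Karvanen, J.} and {\sc Nuutinen, A.}, 2008: Characterizing the generalized lambda distribution by L-moments. {\em Comput. Statist. Data Anal.} {\bf 52}:1971--1983.
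\item {\sc Keelin, T. W.}, 2016: The metalog distributions. {\em Decision Analysis} {\bf 13}:243--277.
\item {\sc Novi Inverardi, P. L.} and {\sc Tagliani, A.}, 2021: Stieltjes and Hamburger reduced moment problem when MaxEnt solution does not exist. {\em Mathematics} {\bf 9}:309.
\item {\sc Parzen, E.}, 1979: Nonparametric statistical data modeling. {\em J. Amer. Statist. Assoc.} {\bf 74}:105--121.
\item {\sc Pearson, K.}, 1895: Contributions to the mathematical theory of evolution. II. Skew variation in homogeneous material. {\em Philos. Trans. R. Soc. A} {\bf 186}:343--414.
\item {\sc QFlex}, 2026: The QFlex distribution. {\em Decision Analysis,} doi:10.1287/deca.2025.0517.
\item {\sc Ramsay, J. O.}, 1998: Estimating smooth monotone functions. {\em J. R. Stat. Soc. B} {\bf 60}:365--375.
\item {\sc Tornheim, L.}, 1950: On $n$-parameter families of functions and associated convex functions. {\em Trans. Amer. Math. Soc.} {\bf 69}:457--467.
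\item {\sc Voit, E. O.}, 1992: The S-distribution: a tool for approximation and classification of univariate, unimodal probability distributions. {\em Biom. J.} {\bf 34}:855--878.
\item {\sc Wu, G.} and {\sc Lindquist, A.}, 2022: A non-classical parameterization for density estimation using sample moments. arXiv:2201.04786.
\end{description}

\end{document}
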